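# Short Proofs of Consistent Feature Selection in Polynomial Time

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nilsson, Peña, Björkegren and Tegnér (2007) showed that, for strictly positive distributions, one round of backward elimination consistently finds the features used by the Bayes classifier (MINIMAL-OPTIMAL). We derive this theorem from the equality case of the triangle inequality and one union bound. We also give short proofs of their two companion theorems on finding every feature relevant to the target (ALL-RELEVANT). These proofs need neither shortest paths nor independence maps, and each dispenses with one of the original hypotheses.

**Keywords:** feature selection, consistency, Bayes risk, weak transitivity, Markov boundary

## 1. Introduction

Feature selection can have two goals. One may want only the features that an optimal classifier needs, or one may want all features that carry information about the target. Nilsson, Peña, Björkegren and Tegnér (2007), cited below as NPBT, named these problems MINIMAL-OPTIMAL and ALL-RELEVANT. For each they found a class of distributions on which it has a consistent, polynomial-time solution.

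Their main theorem (NPBT, Theorem 11) concerns the first problem. For a strictly positive distribution, it suffices to delete each feature in turn and keep those whose deletion raises the estimated risk. In Section 3 we prove this at full strength by working with the difference of the two weighted class densities. The Bayes risk is determined by the $L^1$ norm of this function, and deleting a feature integrates the function along one axis. The norm drops exactly when the function changes sign along that axis, which is when the Bayes classifier uses the feature.

For the second problem, NPBT gave two recursive algorithms (their Theorem 15, Corollary 16 and Theorem 18). The known proofs carry a dependence along a shortest path by induction, and here there is more to simplify. In Section 4 we study the features that are left out, which avoids that induction. We do not revisit their hardness result for ALL-RELEVANT.

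No result of NPBT is assumed. The proofs use basic integration and the rules for conditional independence listed in Appendix B.

## 2. Preliminaries

The data $D^l$ are $l$ independent samples of $(X,Y)$, where $X=(X_1,\dots,X_n)$ and $Y\in\{-1,+1\}$ have joint density $f(x,y)$. The domain of $X$ is $\mathcal X=\mathcal X_1\times\dots\times\mathcal X_n$; Sections 3 and 4.2 comment on other domains. "Almost everywhere" (a.e.) refers to Lebesgue measure, or to counting measure for discrete features.

We also regard $X$ as a set of features and put $R_i=X\setminus\{X_i\}$. A subscript $S$ restricts data or a classifier to the features in $S$. We write $A\perp B\mid S$ for conditional independence, and $A\perp B$ when $S=\emptyset$.

### 2.1 Distribution Classes

**Definition 1** *A distribution is strictly positive if $f(x)>0$ a.e. on $\mathcal X$ and the posterior $p(+1|X)$ equals $1/2$ with probability zero.*

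Let
$$d(x)=f(x,+1)-f(x,-1)=f(x)\,\bigl(2p(+1|x)-1\bigr).$$
The two conditions of Definition 1 together say that $d\neq0$ a.e.

Section 4 also uses the *composition* and *weak transitivity* properties (Appendix B). The strictly positive distributions with both properties form the class PCWT.

### 2.2 Classifiers and Risk

The risk of a classifier $g:\mathcal X\to\{-1,+1\}$ is
$$R(g)=P(g(X)\ne Y)=\tfrac12-\tfrac12E[Yg(X)]=\tfrac12-\tfrac12\int g(x)\,d(x)\,dx .$$
It is minimized by the Bayes classifier $g^*=\operatorname{sgn}d$, where $\operatorname{sgn}0=+1$. This gives the classical formula (Devroye et al., 1996)
$$R(g^*)=\tfrac12-\tfrac12\int|d(x)|\,dx. \tag{1}$$
No positivity was used. Hence (1) also gives the risk of the Bayes classifier $g_S^*$ on a subset $S$, once $d$ is replaced by its integral over the omitted features.

### 2.3 Feature Relevance

The following notions go back to John et al. (1994) and Blum and Langley (1997). We use them in the form given by NPBT.

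**Definition 2** *A feature $X_i$ is*

- *relevant if $Y\not\perp X_i\mid S$ for some $S\subseteq R_i$, and irrelevant otherwise;*
- *strongly relevant if $Y\not\perp X_i\mid R_i$;*
- *relevant to a classifier $g$ if $P\bigl(g(X_i,R_i)\ne g(X_i',R_i)\bigr)>0$, where $X_i'$ is an independent copy of $X_i$.*

## 3. The Minimal-Optimal Problem

The MINIMAL-OPTIMAL set $S^*$ consists of the features relevant to $g^*$. It can be read off from $n+1$ Bayes risks.

**Lemma 3** *For a strictly positive distribution, $R(g^*_{R_i})\ge R(g^*)$, with equality iff $X_i\notin S^*$.*

**Proof** Write $x=(t,r)$, where $t$ is the value of $X_i$. By (1),
$$2\bigl(R(g^*_{R_i})-R(g^*)\bigr)=\int\left[\ \int|d(t,r)|\,dt-\Bigl|\int d(t,r)\,dt\Bigr|\ \right]dr. \tag{2}$$
For almost every $r$, the function $d(\cdot,r)$ is integrable and nonzero a.e. The bracket is then nonnegative, and it vanishes iff the sign of $d(\cdot,r)$ is constant a.e. By Fubini's theorem, the two risks are therefore equal iff
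$$g^*(t,r)=g^*(t',r)\quad\text{for almost every }(t,t',r).$$
The triple $(X_i,X_i',R_i)$ has density $f(t,r)f_{X_i}(t')$, which is positive a.e. So this condition says precisely that $X_i\notin S^*$. ■

The product form of $\mathcal X$ ensures that the resampled point in Definition 2 lies in the domain. One could instead draw $X_i'$ conditionally on $R_i$, so that the triple has density $f(t,r)f(t',r)/f(r)$. The same proof then works on any domain, with $t$ and $t'$ ranging over its section at $r$.

**Corollary 4 (NPBT, Theorem 8)** *For a strictly positive distribution, every feature in $S^*$ is strongly relevant.*

**Proof** If $Y\perp X_i\mid R_i$, deleting $X_i$ leaves the posterior, and hence the Bayes risk, unchanged. Now apply Lemma 3. ■

The converse fails because a feature can move the posterior without changing the sign of $d$.

### 3.1 Related Work

NPBT first prove that the Bayes classifier is unique, using an excess-risk formula of Devroye et al. (1996). Their proof of the main theorem then asserts the equivalence in Lemma 3 without further argument, and their proof of Corollary 4 uses a second lemma, on resampled posteriors. Identity (2) proves the equivalence and replaces both lemmas.

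The inequality in Lemma 3 is classical. Kuncheva et al. (2004) examine its equality case for independent binary features. For strictly proper losses, equality of risks amounts to conditional independence (see Zheng and Raskutti, 2026), but the classification loss is not strictly proper. Dasgupta et al. (2019) prove consistency of a related elimination method for kernel machines with convex losses.

### 3.2 A Consistent Polynomial Algorithm

A selection method is *consistent* if it returns the desired feature set with probability tending to one as $l\to\infty$. We can now prove the main theorem.

**Theorem 5 (NPBT, Theorem 11)** *Let $f$ be strictly positive. Suppose that a real-valued criterion $\hat c$ and constants $c(S)$ satisfy, for all $S,S'\subseteq X$,*
$$\hat c(D^l_S)\xrightarrow{P}c(S), \tag{3}$$
$$c(S)<c(S')\iff R(g_S^*)<R(g^*_{S'}). \tag{4}$$
*Put $\eta=\min_{X_i\in S^*}\bigl(c(R_i)-c(X)\bigr)$, with $\eta=\infty$ if $S^*=\emptyset$. Then $\eta>0$, and for every $\varepsilon\in(0,\eta)$ the method*
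$$\Phi(D^l)=\{X_i:\ \hat c(D^l_{R_i})>\hat c(D^l)+\varepsilon\}$$
*is consistent for $S^*$.*

**Proof** Let $\Delta_i=c(R_i)-c(X)$ and $\hat\Delta_i=\hat c(D^l_{R_i})-\hat c(D^l)$. By Lemma 3 and (4), we have $\Delta_i\ge\eta>0$ for $X_i\in S^*$, and $\Delta_i=0$ otherwise. Since $\hat\Delta_i\xrightarrow{P}\Delta_i$ by (3),
$$P\bigl(\Phi(D^l)\ne S^*\bigr)\le\sum_{i=1}^nP\bigl(|\hat\Delta_i-\Delta_i|\ge\min\{\varepsilon,\eta-\varepsilon\}\bigr)\longrightarrow0. \qquad ■$$

The method evaluates $\hat c$ only $n+1$ times, so it runs in polynomial time whenever $\hat c$ does.

As NPBT observe, a suitable criterion is the error on half of the data of a $k$-nearest-neighbor rule trained on the other half. For every distribution, the expected risk of this rule, with distance ties broken at random, tends to the Bayes risk if $k\to\infty$ and $k/l\to0$ (Stone, 1977; Devroye et al., 1996). By Markov's inequality, its excess risk tends to zero in probability. By Chebyshev's inequality, so does the difference between its test error and its risk. Thus (3) and (4) hold with $c(S)=R(g^*_S)$.

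## 4. The All-Relevant Problem

The ALL-RELEVANT set $S^A$ consists of all relevant features. In this section, $a$ and $b$ denote single features.

Both algorithms of NPBT consult the data through a subroutine, either an independence test or a Markov boundary estimator. The subroutine is *consistent* if it answers each fixed query correctly with probability tending to one. There are finitely many possible queries, so with probability tending to one all answers are correct. It therefore suffices to analyze the algorithms with exact answers. In both, the range of a loop is fixed when the loop is entered.

### 4.1 Recursive Independence Test

The first algorithm rests on the following closure property.

**Lemma 6** *Assume composition and weak transitivity. If a feature $b$ is irrelevant, then so is every feature $a\ne b$ with $a\not\perp b$.*

**Proof** Let $B$ consist of $b$ and all such features $a$. We first show that
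$$Y\perp B\mid S\qquad\text{for every }S\subseteq X\setminus B. \tag{5}$$
Take $a\in B\setminus\{b\}$. Since $b$ is irrelevant, we have $Y\perp b\mid S$ and $Y\perp b\mid S\cup\{a\}$. Weak transitivity gives
$$Y\perp a\mid S\qquad\text{or}\qquad b\perp a\mid S.$$
Now $b\perp S$ by composition, so the second alternative would give $b\perp a$ by contraction and decomposition. Hence the first holds. Every member of $B$, including $b$, is thus independent of $Y$ given $S$, and composition yields (5).

Now let $a\in B$ and $T\subseteq X\setminus\{a\}$. Apply (5) with $S=T\setminus B$. Decomposition and weak union give $Y\perp a\mid T$. ■

Let $G$ be the graph on $X\cup\{Y\}$ in which two variables are adjacent iff they are marginally dependent.

**Theorem 7 (NPBT, Theorem 15, without positivity)** *Under composition and weak transitivity, $S^A$ is the set $C$ of features connected to $Y$ in $G$.*

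**Proof** If a feature in $C$ were irrelevant, Lemma 6 would pass irrelevance along a path to a neighbor of $Y$. But neighbors of $Y$ are relevant, so $C\subseteq S^A$.

Conversely, no edge joins $X\setminus C$ to $C\cup\{Y\}$. By composition on each side, these two sets are independent. All features in $X\setminus C$ are then irrelevant (Lemma 11, Appendix A). ■

> **Algorithm 1:** RIT$(w,T)$, started as RIT$(Y,X)$
>
> 1. Set $S=\{a\in T: a\not\perp w\}$.
> 2. For each $a\in S$, set $S=S\cup\mathrm{RIT}(a,T\setminus S)$.
> 3. Return $S$.

**Corollary 8 (NPBT, Corollary 16)** *Under composition and weak transitivity, RIT with a consistent test is consistent for $S^A$. It performs at most $n(n+1)$ tests.*

**Proof** The output $F$ is reached from $Y$ along edges of $G$. Each member of $F\cup\{Y\}$ is the target $w$ of exactly one call, in which it is tested against every feature outside $F$. So there are at most $n+1$ calls, and no edge leaves $F\cup\{Y\}$. Hence $F=C=S^A$. ■

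### 4.2 Recursive Markov Boundary

The second algorithm repeatedly deletes members of Markov boundaries. Our proof uses blankets of a set of features as well as blankets of $Y$.

**Definition 9** *Let $W\subseteq X\cup\{Y\}$ and $T\subseteq X$ be disjoint. A set $Z\subseteq T$ is a blanket of $W$ in $T$ if $W\perp T\setminus Z\mid Z$.*

We need three standard facts, proved in Lemma 12 (Appendix A).

- **(B1)** A subset of $T$ that contains a blanket of $W$ in $T$ is itself such a blanket.
- **(B2)** If $Z'$ is a blanket of $W$ in $Z$, and $Z$ is one in $T$, then $Z'$ is one in $T$.
- **(B3)** For strictly positive distributions, the blankets of $W$ in $T$ are closed under intersection.

By (B3), one blanket of $Y$ in $T$ is contained in all the others. This is the *Markov boundary* $M(Y|T)$.

> **Algorithm 2:** RMB$(T,V)$, started as RMB$(X,\emptyset)$
>
> 1. Set $S=M(Y|T)$.
> 2. For each $a\in S\setminus V$, set $S=S\cup\mathrm{RMB}(T\setminus\{a\},V)$ and then $V=V\cup S$.
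> 3. Return $S$.

**Theorem 10 (NPBT, Theorem 18, without composition)** *Let $f$ be strictly positive and weakly transitive. If the estimator of $M(Y|T)$ is consistent for every $T\subseteq X$, then RMB is consistent for $S^A$.*

**Proof** The output $F$ is the union of the boundaries computed. If $a\in M(Y|T)$, then $T\setminus\{a\}$ is not a blanket, so $Y\not\perp a\mid T\setminus\{a\}$. Thus $F\subseteq S^A$.

Let $U=X\setminus F$. Only members of $F$ are ever deleted, so each call has $T=Z\cup U$ for some *retained set* $Z\subseteq F$. Since $Z$ contains $M(Y|T)$, fact (B1) gives
$$Y\perp U\mid Z\qquad\text{for every retained set }Z. \tag{6}$$

We claim that every retained set is a blanket of $U$ in $F$. This is trivial in the first call, where $Z=F$. Suppose that it holds for $Z$, and that a recursive call passes to $Z'=Z\setminus\{a\}$, where $a\in M(Y|Z\cup U)$. Since (6) holds for both $Z$ and $Z'$, weak transitivity gives
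$$Y\perp a\mid Z'\qquad\text{or}\qquad U\perp a\mid Z'.$$
By (6) and (B2), the first alternative makes $Z'$ a blanket of $Y$ in $Z\cup U$. This is impossible, as $Z'$ omits $a$. So the second holds, and (B2) proves the claim for $Z'$.

Every $a\in F$ is deleted at some point, because $a\notin V$ on entry to the first call whose boundary contains $a$. The retained sets therefore have empty intersection, and (B3) gives $U\perp F$. Contraction with (6) for $Z=F$ gives $U\perp F\cup\{Y\}$. By Lemma 11, all features in $U$ are irrelevant. ■

Positivity and the form of the domain enter only through (B3). This is the intersection property, which the original proof also requires.

To bound the running time, fix $a\in F$. Once a call that found $a$ has returned, $a$ belongs to $V$ in every call started afterwards. The calls that delete $a$ therefore lie on a single branch of the recursion, so there are at most $|F|$ of them. Hence RMB computes at most $1+|F|^2$ boundaries.

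### 4.3 Related Work

Geiger and Heckerman (1993) proved Lemma 11, and showed that its converse for pairs of variables holds exactly when relevance is transitive. For PCWT distributions, Theorem 7 appears in Peña et al. (2006), and our proof of the inclusion $S^A\subseteq C$ is theirs. For the harder inclusion, they remove vertices one at a time from a shortest path in the minimal independence map, maintaining three families of dependence and independence statements. NPBT use induction over the subpaths of a shortest path in $G$. Peña (2013) proves a more general path criterion, also by induction on length.

These arguments have the merit of exhibiting a conditioning set that witnesses relevance. The theorem does not ask for one, and Lemma 6 replaces them with an argument about a single edge.

For RMB, NPBT combine the minimal independence map, two lemmas about its paths (their Lemmas 21 and 22), and a further induction. Our proof follows one invariant down the recursion. It also accounts for the visited set $V$, which the original proof does not discuss. That composition can be dropped agrees with Theorem 2 of Peña et al. (2006), which characterizes relevance under positivity and weak transitivity alone.

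## 5. Conclusion

The main theorem of NPBT follows from identity (2) and a union bound. Their two ALL-RELEVANT theorems also have short proofs: irrelevance spreads across marginal dependencies between features, and every set retained by RMB is a blanket of the features it never finds. All three theorems are recovered at their original strength, the last two under weaker assumptions.

## Appendix A. Lemmas

Both lemmas are known (Geiger and Heckerman, 1993; Pearl, 1988). We include proofs to keep the paper self-contained.

**Lemma 11** *If $U\subseteq X$ and $U\perp(X\setminus U)\cup\{Y\}$, then every $a\in U$ is irrelevant.*

**Proof** Let $S\subseteq X\setminus\{a\}$. Decomposition on each side gives $\{a\}\cup(S\cap U)\perp\{Y\}\cup(S\setminus U)$. Weak union on each side then gives $a\perp Y\mid S$. ■

**Lemma 12** *Facts (B1), (B2) and (B3) hold.*

**Proof** (B1) is weak union and (B2) is contraction.

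For (B3), note that $Z$ is a blanket of $W$ in $T$ iff, for every event $E$ determined by $W$, the probability $P(E|T)$ is almost surely a function of $Z$. For two blankets $Z_1,Z_2$ we thus have $P(E|T)=h_1(Z_1)=h_2(Z_2)$ almost surely. By positivity, the law of $T$ has the same null sets as the product of its one-dimensional marginals. Under that product measure, integrate out the features in $T\setminus Z_2$. This leaves $h_2$ unchanged and turns $h_1$ into a function of $Z_1\cap Z_2$. Hence $P(E|T)$ is almost surely a function of $Z_1\cap Z_2$. ■

## Appendix B. Independence Properties

Let $A,B,C,S$ be disjoint sets of variables, and let $v$ be a single variable outside them. Independence from the empty set always holds. Every distribution satisfies the following rules (Pearl, 1988).

- *Symmetry:* $A\perp B\mid S$ implies $B\perp A\mid S$.
- *Decomposition:* $A\perp B\cup C\mid S$ implies $A\perp B\mid S$.
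- *Weak union:* $A\perp B\cup C\mid S$ implies $A\perp B\mid S\cup C$.
- *Contraction:* $A\perp C\mid S$ and $A\perp B\mid S\cup C$ imply $A\perp B\cup C\mid S$.

The next two properties are assumed only where stated.

- *Composition:* $A\perp B\mid S$ and $A\perp C\mid S$ imply $A\perp B\cup C\mid S$.
- *Weak transitivity:* $A\perp B\mid S$ and $A\perp B\mid S\cup\{v\}$ imply that $A\perp v\mid S$ or $B\perp v\mid S$.

## References

A. L. Blum and P. Langley. Selection of relevant features and examples in machine learning. *Artificial Intelligence*, 97:245–271, 1997.

S. Dasgupta, Y. Goldberg, and M. R. Kosorok. Feature elimination in kernel machines in moderately high dimensions. *Annals of Statistics*, 47, 2019. arXiv:1304.5245.

L. Devroye, L. Györfi, and G. Lugosi. *A Probabilistic Theory of Pattern Recognition*. Springer, 1996.

D. Geiger and D. Heckerman. Dependence and relevance: A probabilistic view. Manuscript, 1993. arXiv:1611.02126.

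G. H. John, R. Kohavi, and K. Pfleger. Irrelevant features and the subset selection problem. In *Proceedings of the 11th International Conference on Machine Learning*, pages 121–129, 1994.

L. I. Kuncheva, C. J. Whitaker, P. D. Cockcroft, and Z. S. Hoare. Pre-selection of independent binary features: An application to diagnosing scrapie in sheep. In *Proceedings of the 20th Conference on Uncertainty in Artificial Intelligence*, 2004. arXiv:1207.4141.

R. Nilsson, J. M. Peña, J. Björkegren, and J. Tegnér. Consistent feature selection for pattern recognition in polynomial time. *Journal of Machine Learning Research*, 8:589–612, 2007.

J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

J. M. Peña. Reading dependencies from covariance graphs. *International Journal of Approximate Reasoning*, 54, 2013. arXiv:1010.4504.

J. M. Peña, R. Nilsson, J. Björkegren, and J. Tegnér. Identifying the relevant nodes without learning the model. In *Proceedings of the 22nd Conference on Uncertainty in Artificial Intelligence*, pages 367–374, 2006. arXiv:1206.6847.

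C. J. Stone. Consistent nonparametric regression. *Annals of Statistics*, 5:595–620, 1977.

C. Zheng and G. Raskutti. MinShap: A Shapley-based framework for feature redundancy. arXiv:2604.15107, 2026.
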